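# Maximizing visibility in polygons: near-linear bounds on the length and duration of gradient ascent

Claude

*Autonomous unpublished manuscript*

***Abstract*—An observer in a polygon with $n$ vertices, $h$ holes, perimeter $P$ and diameter $D$ follows the nonsmooth gradient flow of the visible area introduced by Ganguli, Cortés and Bullo. We prove that every Filippov solution has length at most $200\,n(P+2hD)\log_2 n$ and converges to a single critical point. No general position is assumed. If the admissible velocities are rescaled to unit length, every maximal solution of the resulting differential inclusion ends at a (possibly nonstrict) local maximizer, and the same expression bounds the time of arrival. For simple polygons these bounds are optimal in the worst case up to a logarithmic factor: some polygons force a trip of length $\Omega(nP)$ on any observer that reaches a local maximizer without letting its visible area fall below the initial value.**

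## I. INTRODUCTION

How far must a robot travel before no small displacement improves its view? We ask this for a point robot with first-order dynamics and an omnidirectional sensor of unlimited range, moving in a polygon that may have holes. Ganguli, Cortés and Bullo [1] steer such a robot by a discontinuous normalized gradient of the visible area. Their main result [1, Theorem 4.5] states that, in a simple polygon, the area is continuous and nondecreasing along each Filippov solution, and that the solution approaches the set of critical points. It does not assert convergence to one point, exclude saddles, or bound distance or time. They also remark that finite-time arrival at a local maximum fails in general.

One group of related works concerns the visible area itself. Cheong, Efrat and Har-Peled [2] approximate its global maximum when the polygon is known. Rambau [3] proves that visible volume is piecewise rational in all dimensions. Closest to our problem, Banzal, Cortés and Martínez [4] treat polygons with holes and give a randomized, nonmonotone iteration with almost sure convergence to local optima. They also cover limited sensors, which we do not. Their guarantee is asymptotic, and we know of no earlier bound on the observer's travel in terms of the size of the polygon.

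Another group concerns gradient curves of semialgebraic functions. Finite length follows from the Łojasiewicz inequality and its extension by Kurdyka [5]. Nonsmooth versions, and curves that leave saddle points, are obtained in [6], [7]. These results make the qualitative part of our conclusions expected, but they supply no explicit constants. D'Acunto and Kurdyka [8] obtain explicit constants for polynomials by controlling the smallest gradient on each level set and applying the Cauchy–Crofton formula. We borrow this plan. Their count is by degree, however, and a chord of a simple polygon can cross order $n$ rational pieces of the area function, each of degree of order $n$. To avoid a quadratic loss, we reduce the problem to counting zeros of directional derivatives. We then apply the classical Rolle argument (see [9]) to all pieces at once, along a binary tree.

We obtain three results. First, every solution of the flow of [1] has length $O(n(P+2hD)\log n)$ and converges to one critical point (Theorem 4.4). Second, a unit-speed version of the flow reaches a local maximizer within that time from every initial position (Theorem 4.5). Third, in some simple polygons every monotone strategy needs length $\Omega(nP)$ (Theorem 5.1).

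Section II describes the gradient of the visible area. Section III proves the main estimate, and Section IV applies it to the closed-loop system. Section V constructs the lower bound.

## II. THE VISIBLE AREA AND ITS GRADIENT

Let $Q$ be a compact connected region bounded by $h+1$ disjoint simple closed polygonal curves, with $n$ vertices, none of angle $\pi$. Let $P$ be the length of $\partial Q$ and $D$ the diameter of $Q$. Set
$$M=n(P+2hD),\qquad L(Q)=200\,M\log_2 n .$$
Let $S(p)=\{q\mid [p,q]\subset Q\}$, and let $V(p)$ be its area. We write $|\cdot|$ for length and $a^\perp$ for the rotation of $a$ by $\pi/2$. We set $\operatorname{vers}(a)=a/\|a\|$, with $\operatorname{vers}(0)=0$. A vertex $v$ is *reflex* if its interior angle exceeds $\pi$. In that case $\Lambda_v$ denotes the intersection of the closed inner half-planes of its two edges.

*Definition 2.1:* For a vertex $w$, let $\Sigma_w$ be the set of $p\in\mathring Q\cap S(w)$ such that the open segment $(p,w)$ meets $\partial Q$. Let $\mu(p)$ be the number of vertices $w$ with $p\in\Sigma_w$, and let $\Sigma=\partial Q\cup\bigcup_w\Sigma_w$. A *node* is a point of $\Sigma$ lying on two distinct lines that join vertices. A *link* is a component of $\Sigma$ with the nodes removed. A *cell* is a component of $Q\setminus\Sigma$.

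If $p\in\Sigma_w$, the boundary point of $Q$ on $(p,w)$ nearest to $p$ is a reflex vertex. Hence $\Sigma_w$ consists of at most $n-1$ open segments on rays from $w$. These make up the generalized inflection segments of [1]. Every vertex is a node, and every link is an open segment.

*Lemma 2.2:* For each vertex $w$, $|\Sigma_w|\le P+2hD$.

*Proof:* Suppose the circle $O_r$ of radius $r$ about $w$ meets $\Sigma_w$ in $N\ge1$ points. The radii to these points lie in $Q$ and cut the disc into $N$ open sectors. Each radius has a point of $\partial Q$ in its relative interior, so at least $N/2$ sectors meet $\mathbb R^2\setminus Q$. Such a sector either contains a whole hole or has an exterior point on its arc. In the second case the arc, whose ends lie in $\mathring Q$, contains two points of $\partial Q$. Thus $N\le 2h+\#(O_r\cap\partial Q)$.

Now integrate over $0<r\le D$. The distance to $w$ changes at unit rate along $\Sigma_w$ and at rate at most one along $\partial Q$, which gives the claim. ■

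A pair $(v,e)$ of a vertex and an edge is *active* at $p\in\mathring Q$ if some $q$ in the relative interior of $e$ satisfies $[p,q]\subset Q$ and $[p,q)\cap\partial Q=\{v\}$. This is an open condition on $p$. The vertex $v$ is then reflex; we call it an *anchor*, and $[v,q]$ its *window*. Let $d>0$ be the distance from $v$ to the line of $e$, let $\nu$ be a unit normal of $e$, and let $\theta_v$ be the polar angle about $v$. By similar triangles,
$$W_{v,e}(p):=\frac{d^2}{2}\,\frac{(p-v)^\perp}{\langle\nu,p-v\rangle^2}=\frac{\|q-v\|^2}{2}\,\nabla\theta_v(p).\tag{1}$$

Parts (i) and (iii) below are essentially known [1], [4]. We prove them in a form that allows collinear vertices.

*Theorem 2.3:* The following statements hold.

(i) On each cell $C$ the active pairs are constant, and
$$\nabla V=\sum_{(v,e)\ \mathrm{active}}\pm W_{v,e}\tag{2}$$
with constant signs. On $C$, $V$ equals a rational function $f_C$ that is analytic at each point of $\overline C$ other than the anchors of $C$. If $p\in C$ tends to such an anchor, then $\|\nabla V(p)\|\to\infty$.

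(ii) If $p\in\mathring Q$ lies on a link, the sums (2) on the two sides of the link differ by at most $6\mu(p)$ terms.

(iii) $V$ is upper semicontinuous on $Q$ and locally Lipschitz away from reflex vertices. At a reflex vertex $v$, its restriction to $Q\cap\Lambda_v$ is continuous.

*Proof:* Let $p\in\mathring Q$ be on the boundary of the set where $(v,e)$ is active. Passing to the limit gives $q\in e$ with $v\in[p,q)$ and $[p,q]\subset Q$. The pair is not active at $p$, so either $q$ is a vertex or $[p,q)$ contains a boundary point other than $v$. Such a point is a vertex or lies on an edge collinear with $[p,q]$. In every case,

(∗) the ray from $p$ through $v$ contains $v$ and another vertex, both visible from $p$.

Hence $p\in\Sigma$, and the active pairs are constant on cells.

For $p\in C$, no ray from $p$ contains two visible vertices. So $\partial S(p)$ consists of parts of $\partial Q$ and the windows. As $p$ moves in $C$, each window pivots about its anchor and sweeps area at the rate $\frac12\|q-v\|^2\,d\theta_v$. The side of the line $pv$ on which the edges at $v$ lie determines the sign. This proves (2).

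The field $W_{v,e}$ is the gradient of $\frac{d^2}{2}\langle\nu^\perp,p-v\rangle/\langle\nu,p-v\rangle$. Since $d\le\|q-v\|\le D$, on $C$ we have
$$|\langle\nu,p-v\rangle|\ge\frac{d\,\|p-v\|}{D},\qquad \frac{d^2}{2\|p-v\|}\le\|W_{v,e}(p)\|\le\frac{D^2}{2\|p-v\|}.\tag{3}$$
Each vertex belongs to at most one active pair, so (i) follows.

In (ii), $p$ lies on exactly one line joining vertices. By (∗), a term can change at $p$ only if its anchor is on that line and visible from $p$. Every such vertex $w$, except the nearest one on each side of $p$, has $p\in\Sigma_w$. Thus at most $2(\mu(p)+2)\le6\mu(p)$ terms change.

For (iii), let $p_k\to p$. A point visible from infinitely many $p_k$ is visible from $p$, so Fatou's lemma gives upper semicontinuity. Conversely, almost every $q\in S(p)$ satisfies $(p,q]\subset\mathring Q$. Let $B$ be a small ball about $p$. If $p$ is not reflex, $Q\cap B$ is convex. If $p$ is reflex and $p_k\in\Lambda_p\cap B$, then $Q\cap B$ is star-shaped about $p_k$. In both cases $q\in S(p_k)$ for large $k$, which gives continuity. Finally, near a point that is not reflex, $V$ is continuous on a convex set and has bounded gradient off finitely many segments. It is therefore Lipschitz there. ■

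Define the *slope* $s$ by $s=\|\nabla V\|$ on cells, $s=|\partial_\tau V|$ on a link with unit tangent $\tau$, and $s=0$ at nodes. A semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds [10]. Applying this within each cell and link shows that $V$ takes finitely many values on $\{s=0\}$.

## III. AN INTEGRAL BOUND ON THE INVERSE SLOPE

This section proves a global inequality of Kurdyka–Łojasiewicz type with an explicit constant. We begin in one variable. For a real rational function $g$ with no pole in an open interval $J$, let $Z(g,J)$ count its zeros in $J$ with multiplicity. We set $Z(0,J)=0$. Rolle's theorem gives $Z(g,J)\le Z(g',J)+1$.

*Lemma 3.1:* Let $t_0<\dots<t_k$ and $g_0=0$. For $1\le i\le k$, let $g_i$ be a real rational function with no pole in $[t_{i-1},t_i]$. Suppose there is a monic real-rooted polynomial $\chi_i$ of degree $d_i\ge1$ such that $\chi_i\,(g_i-g_{i-1})$ is a polynomial of degree at most $d_i+1$. Then
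$$\sum_{i=1}^k Z\big(g_i,(t_{i-1},t_i)\big)\le(4+\log_2k)\sum_{i=1}^k d_i .$$

*Proof:* For monic real-rooted $\chi$, put $T_\chi g=(\chi g)^{(m)}$, where $m=\deg\chi+2$. If $F=T_\chi g$ and $b\in\mathbb R$, Leibniz's rule gives
$$\widetilde F:=T_{(t-b)\chi}\,g=(t-b)F'+(m+1)F=(t-b)^{-m}\big[(t-b)^{m+1}F\big]'.\tag{4}$$
Suppose $F$ has no pole in $J$. Then neither has $\widetilde F$, and we claim that $Z(F,J)\le Z(\widetilde F,J)+1$. If $\widetilde F=0$, then $F$ is a constant multiple of $(t-b)^{-m-1}$ and $Z(F,J)=0$. Otherwise apply Rolle's theorem to $(t-b)^{m+1}F$. For $b\notin J$ this is the claim. For $b\in J$ it gives $Z(F,J)+m+1\le Z(\widetilde F,J)+m+1$, which is stronger. By iteration,
$$Z(T_\chi g,J)\le Z(T_{\chi\widetilde\chi}\,g,J)+\deg\widetilde\chi\tag{5}$$
whenever $T_\chi g$ has no pole in $J$ and $\widetilde\chi$ is monic and real-rooted. Also, by (4), $T_\chi g=0$ implies $T_{\chi\widetilde\chi}\,g=0$.

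For a block $B=\{i,\dots,j\}$ of indices, let $\chi_B=\prod_{l\in B}\chi_l$. By hypothesis $T_{\chi_l}(g_l-g_{l-1})=0$. Hence $T_{\chi_B}g_l$ is the same rational function $F_B$ for all $l=i-1,\dots,j$. In particular, $F_B$ has no pole in $[t_{i-1},t_j]$. Put $z(B)=Z(F_B,(t_{i-1},t_j))$.

If $B$ is split into consecutive blocks $B'$ and $B''$, applying (5) on the interval of each gives
$$z(B')+z(B'')\le z(B)+\deg\chi_B .$$
For the full block, $F_B=T_{\chi_B}g_0=0$, so $z(B)=0$. Repeated halving therefore yields $\sum_i z(\{i\})\le\lceil\log_2k\rceil\sum_i d_i$.

Finally, $T_1g_i=g_i''$. So Rolle's theorem and (5) give $Z(g_i,(t_{i-1},t_i))\le z(\{i\})+d_i+2$. Since $d_i+2\le 3d_i$, the lemma follows. ■

Give the lines $\ell=\{(x,y)\mid x\cos\theta+y\sin\theta=r\}$, with $0\le\theta<\pi$ and $r\in\mathbb R$, the measure $d\ell=dr\,d\theta$. The Cauchy–Crofton formula states that $\int\#(\ell\cap\Gamma)\,d\ell=2|\Gamma|$ for a finite union $\Gamma$ of smooth arcs. For it, and for the area and coarea formulas, see [11].

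*Lemma 3.2:* There is a function $\zeta$ on lines, with $\int\zeta\,d\ell\le52M(2+\log_2n)$, that has the following property. If $\ell$ avoids the nodes and $a\in\mathbb R^2$, the restriction of $\langle a,\nabla V\rangle$ to $\ell\cap(Q\setminus\Sigma)$ has at most $\zeta(\ell)$ isolated zeros.

*Proof:* Parametrize $\ell$ affinely by $t$. By (1), each term $\langle a,W_{v,e}\rangle$ is an affine function divided by the square of an affine function. Multiplication by $(t-b)^2$, for a suitable real $b$, turns it into a polynomial of degree at most $3$. So a signed sum of at most $j$ terms becomes a polynomial of degree at most $2j+1$ after multiplication by a monic real-rooted polynomial of degree $2j$.

The set $\ell\cap\mathring Q$ consists of $\frac12\#(\ell\cap\partial Q)$ chords, and $\Sigma$ cuts each chord into $k\le n^2$ intervals. By Theorem 2.3, Lemma 3.1 applies to each chord, with $d_1=2n$ and with $d_i=12\mu(p)$ at a crossing point $p$. We may therefore take
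$$\zeta(\ell)=(4+2\log_2n)\Big(n\,\#(\ell\cap\partial Q)+12\sum_w\#(\ell\cap\Sigma_w)\Big).$$
By Lemma 2.2, the second factor has integral at most $2nP+24M\le26M$. ■

*Theorem 3.3:* There is a Borel function $\varphi:\mathbb R\to[0,\infty]$ such that
$$\int_{\mathbb R}\varphi\le L(Q),\qquad \frac1{s(p)}\le\varphi(V(p))\quad\text{whenever } s(p)>0 .$$

*Proof:* Let $G$ be the set of points of cells where $\nabla V\ne0$. On $G$ write $\lambda=1/\|\nabla V\|$ and $u=\lambda\nabla V$, and locally $u=(\cos\psi,\sin\psi)$. We bound the variation of $\lambda$ along level curves, and then its infimum on each of them.

Let $\varphi_1(c)$ be the integral of $|\partial_{u^\perp}\lambda|$ over $G\cap\{V=c\}$ with respect to length. Computing the curl of $u$ in two ways gives
$$\partial_u\psi=\operatorname{curl}u=-\|\nabla V\|\,\partial_{u^\perp}\lambda .$$
By the coarea formula, $\int\varphi_1=\int_G|\partial_u\psi|$.

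Map $p\in G$ to the line through $p$ with direction $u(p)$. Locally this line has coordinates $\theta=\psi+\pi/2$ and $r=\langle p,u^\perp\rangle$. Since $dr=\langle dp,u^\perp\rangle-\langle p,u\rangle\,d\psi$, the map has absolute Jacobian $|\partial_u\psi|$. If $p$ is mapped to $\ell$ and $\partial_u\psi(p)\ne0$, then $p$ is a simple zero, along $\ell$, of the derivative of $V$ normal to $\ell$. The area formula and Lemma 3.2 give
$$\int\varphi_1\le\int\zeta\,d\ell.\tag{6}$$

Next, let $\Gamma$ be the zero set of $\partial_xV$ in those cells where $\partial_xV\not\equiv0$. It is a finite union of points and semialgebraic analytic arcs. Almost every line meets $\Gamma$ in finitely many points, and these are isolated zeros of $\partial_xV$ on the line. Hence $2|\Gamma|\le\int\zeta\,d\ell$.

Let $Y$ be the union of these arcs and all links, with unit tangent $\tau$. Let $\varphi_2(c)$ be the sum of $1/|\partial_\tau V(q)|$ over the points $q\in Y$ with $V(q)=c$ and $\partial_\tau V(q)\ne0$. A change of variables along the arcs gives
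$$\int\varphi_2\le|\Sigma|+|\Gamma|\le2M+\tfrac12\int\zeta\,d\ell.\tag{7}$$
Both $\varphi_1$ and $\varphi_2$ are lower semicontinuous, hence Borel.

Let $E$ be the finite set consisting of

- the values of $V$ on $\{s=0\}$, on $\Gamma\setminus Y$, and at the points of $Y$ where $\partial_\tau V=0$;
- the values $f_C(q)$, where $q\in\overline C$ is a node but not an anchor of the cell $C$.

Set $\varphi=\infty$ on $E$ and $\varphi=\varphi_1+\varphi_2$ elsewhere. By (6), (7) and $n\ge3$,
$$\int\varphi\le M(158+78\log_2n)\le L(Q).$$

It remains to check the pointwise inequality when $c=V(p)\notin E$. If $p$ lies on a link, then $1/s(p)\le\varphi_2(c)$. Suppose $p$ lies in a cell $C$, and let $\Delta$ be the component of $C\cap\{V=c\}$ through $p$. It is a smooth curve in $G$, so $\lambda(p)\le\varphi_1(c)+\inf_\Delta\lambda$. We show that $\inf_\Delta\lambda\le\varphi_2(c)$.

If $\Delta$ is compact, it has a point with vertical tangent, where $\partial_xV\ne0$, and a point $q$ with horizontal tangent, where $\partial_xV=0$. Thus $q\in Y$, and $\lambda(q)\le1/|\partial_\tau V(q)|\le\varphi_2(c)$.

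Otherwise $\Delta$ accumulates at some $q\in\partial C$. If $q$ is an anchor of $C$, then $\inf_\Delta\lambda=0$ by Theorem 2.3(i). If not, $f_C(q)=c\notin E$, so $q$ lies on a link. On that link $V=f_C$ by continuity, and $\inf_\Delta\lambda\le1/\|\nabla f_C(q)\|\le\varphi_2(c)$. ■

## IV. REACHING A LOCAL MAXIMUM OF THE VISIBLE AREA

### A. The gradient field and its unit-speed version

Following [1], let $X=\operatorname{vers}(\nabla V)$ on the cells. Let $X(p)=\operatorname{vers}(q-p)$ if $p\notin Q$ has a unique nearest point $q\in Q$. This defines $X$ almost everywhere. Let $K=K[X]$ be its Filippov regularization. The flow of [1] is
$$\dot p\in K(p),\tag{8}$$
and $p\in Q$ is *critical* if $0\in K(p)$. The map $K$ has closed graph and nonempty convex values in the unit disc. Consequently, solutions of (8) exist for all $t\ge0$, and locally uniform limits of solutions are solutions [12, §7].

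A solution of (8) can slow down while sliding, and it can rest at a saddle. We remove both possibilities by normalizing once more:
$$\dot p\in\{\operatorname{vers}(a)\mid a\in K(p),\ a\ne0\},\qquad p\in Q.\tag{9}$$
Like (8), this law depends only on an arbitrarily small neighborhood of the current position. Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. For (9) we allow the time interval $[0,0]$, and we call a solution *maximal* if it cannot be prolonged forward. By Zorn's lemma, a maximal solution starts at every point of $Q$.

*Definition 4.1:* An *ascent curve* is a locally absolutely continuous map $\gamma$ from an interval to $Q$ such that, for almost every $t$, $\dot\gamma(t)$ is a nonnegative multiple of an element of $K(\gamma(t))$.

*Lemma 4.2:* The following statements hold.

(i) Solutions of (8) that start in $Q$ stay in $Q$, and so are ascent curves.

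(ii) Along an ascent curve, for almost every $t$ with $\dot\gamma(t)\ne0$, we have $s(\gamma(t))>0$ and $(V\circ\gamma)'(t)=s(\gamma(t))\|\dot\gamma(t)\|$.

(iii) $V$ takes finitely many values at critical points.

*Proof:* For (i), let $\delta=\operatorname{dist}(\gamma,Q)$. Consider a time $t$ at which $\delta>0$, both $\gamma$ and $\delta$ are differentiable, and (8) holds. For each point $q\in Q$ nearest to $\gamma(t)$, the function $\|\gamma-q\|-\delta$ has a minimum at $t$. Hence $\dot\delta=-\langle\operatorname{vers}(q-\gamma),\dot\gamma\rangle$. The velocity is a convex combination of these versors, so $\dot\delta=-\|\dot\gamma\|^2\le0$. Thus $\delta$ stays zero.

For (ii), recall two properties of absolutely continuous curves. At almost every time spent in a countable set, the velocity is zero. At almost every time spent on a smooth arc, the velocity is tangent to the arc.

At points of cells where $s>0$, we have $K=\{\nabla V/s\}$ and the claim is clear. At a point of a link where $s>0$, orient $\tau$ so that $\partial_\tau V=s$. The field of each adjacent cell has positive $\tau$-component. The exterior field, if present, is a unit normal. So a nonzero tangent velocity equals $\|\dot\gamma\|\tau$, and the chain rule gives the claim. In both cases $0\notin K$. Critical points therefore lie in $\{s=0\}$, which proves (iii).

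It remains to show that $\dot\gamma=0$ at almost every time when $s(\gamma)=0$. On a cell where $V$ is constant, $K=\{0\}$. The rest of $\{s=0\}$ is a finite union of points and analytic arcs. Each arc lies in one cell or link, and $V$ has a constant value $c$ on it.

Choose local analytic coordinates $(x,y)$ in which the arc is $\{y=0\}$. For a cell $C$ containing or bordering the arc, either $f_C$ is constant, or $f_C=c+y^kg$ with $k\ge1$ and $g(\cdot,0)\not\equiv0$. In the latter case
$$\nabla f_C=y^{k-1}(kg\nabla y+y\nabla g).$$
Away from the isolated zeros of $g(\cdot,0)$, the limiting directions of this gradient are normal to the arc. So is the exterior field, if present. Thus $K$ is normal to the arc outside a countable set, and the tangent velocity must vanish. ■

The function $V$ is discontinuous at reflex vertices. The next lemma shows that ascent curves never see these jumps.

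*Lemma 4.3:* Along every ascent curve, $V\circ\gamma$ is continuous and nondecreasing.

*Proof:* For continuity it suffices to consider a time $t_0$ at which $\gamma(t_0)$ is a reflex vertex $v$. Take polar coordinates about $v$ in which $Q$ is locally $\{0\le\theta\le\alpha\}$. Then $\Lambda_v=\{\alpha-\pi\le\theta\le\pi\}$. Let
$$A=\{0<r<r_0,\ 0\le\theta<\alpha-\pi\}.$$
At points of cells in $A$, the vertex $v$ is an anchor. The visible directions at $v$ form the interval $[0,\theta+\pi]$, so the term of $v$ in (2) has positive sign. By (3), $X=e_\theta+O(r)$ there. Along the edge $\theta=0$, the exterior field also equals $e_\theta$.

For small $r_0$, an ascent curve in $A$ therefore satisfies $|\dot r|\le r\dot\theta$. During any stay in $A$, the angle $\theta$ is nondecreasing and $\log r$ varies by less than $\pi$.

Let $J$ be an interval around $t_0$, within the domain of $\gamma$, on which $r<r_0$. During $J$, the curve can enter $A$ neither from $v$ nor from the ray $\theta=\alpha-\pi$. So the times spent in $A$ form an initial subinterval of $J$. That subinterval ends strictly before $t_0$, because $\log r$ is bounded on it. The same argument applies to the sector $\pi<\theta\le\alpha$. Hence $\gamma(t)\in\Lambda_v$ for $t$ near $t_0$, and Theorem 2.3(iii) gives continuity.

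Away from reflex vertices, $F=V\circ\gamma$ is locally absolutely continuous, and $F'\ge0$ almost everywhere by Lemma 4.2. Suppose $F(t_1)>F(t_2)$ with $t_1<t_2$. Choose $c\in(F(t_2),F(t_1))$ that is not the value of $V$ at a vertex. Then $F$ is nondecreasing near the last time in $[t_1,t_2]$ at which it equals $c$, a contradiction. ■

### B. Length and duration of solutions

*Theorem 4.4:* Every ascent curve has length at most $L(Q)$. Every solution $\gamma:[0,\infty)\to Q$ of (8) has the following properties:

(i) $V\circ\gamma$ is continuous and nondecreasing;

(ii) $\int_0^\infty\|\dot\gamma\|\,dt\le200\,n(P+2hD)\log_2n$;

(iii) $\gamma(t)$ converges to a single critical point as $t\to\infty$.

*Proof:* Let $\gamma$ be an ascent curve and $F=V\circ\gamma$. By Lemma 4.2 and Theorem 3.3, $\|\dot\gamma\|\le\varphi(F)F'$ almost everywhere, with the convention $\infty\cdot0=0$. By Lemma 4.3, $F$ is continuous and nondecreasing, so $F'\,dt\le dF$ as measures. Hence
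$$\int_{t_1}^{t_2}\|\dot\gamma\|\,dt\le\int_{F(t_1)}^{F(t_2)}\varphi\le L(Q).\tag{10}$$
This proves the first assertion, (i) and (ii).

Finite length gives a limit $q$. It also gives times $t_k\to\infty$ with $\dot\gamma(t_k)\in K(\gamma(t_k))$ and $\dot\gamma(t_k)\to0$. Since $K$ has closed graph, $0\in K(q)$. ■

*Theorem 4.5:* Every maximal solution $\gamma$ of (9), from any initial point in $Q$, is defined on an interval $[0,T]$ with $T\le L(Q)$. The function $V\circ\gamma$ is strictly increasing, and $\gamma(T)$ is a (possibly nonstrict) local maximizer of $V$ on $Q$.

*Proof:* Solutions are ascent curves of unit speed. So (10) gives strict monotonicity and the bound on $T$. A solution on $[0,T)$ extends to $T$ by continuity. It remains to show that a solution of positive duration starts at every $p$ that is not a local maximizer. We adapt the limiting argument used for locally Lipschitz functions in [7, Proposition 1]; see also [6].

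Let $c_0=V(p)$, and choose $p_k\to p$ with $V(p_k)>c_0$. By Lemma 4.2(iii) and upper semicontinuity, there is a closed ball $B$ about $p$ in which every critical point has value at most $c_0$. A solution $\gamma_k$ of (8) from $p_k$ converges to a critical point. By monotonicity and upper semicontinuity, its value is at least $V(p_k)$. Thus $\gamma_k$ leaves $B$.

Shift time so that $\gamma_k(-T_k)=p_k$ and $\gamma_k$ first meets $\partial B$ at time $0$. The curves are $1$-Lipschitz. Along a subsequence, $T_k\to T_*\in(0,\infty]$, and $\gamma_k$ converges locally uniformly on $(-T_*,0]$ to a solution $\gamma_*$ of (8) in $Q\cap B$, with $\gamma_*(0)\in\partial B$.

We claim that $\gamma_*(t)\to p$ as $t\downarrow-T_*$. For finite $T_*$ this follows from the Lipschitz bound. For $T_*=\infty$, the proof of Theorem 4.4 shows that $\gamma_*(t)$ tends to a critical point $q\in B$ as $t\to-\infty$. So $V(q)\le c_0$. The function
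$$\omega(c)=\int_{c_0}^{\max\{c,c_0\}}\varphi$$
is continuous and nondecreasing, and (10) gives $\|\gamma_k(t)-p_k\|\le\omega(V(\gamma_k(t)))$. Let $k\to\infty$ and then $t\to-\infty$, using upper semicontinuity each time. We get $\|q-p\|\le\omega(V(q))=0$, as claimed.

Finally, parametrize $\gamma_*$ by arc length. Its length function is locally absolutely continuous, so it maps null sets, and the set where $\dot\gamma_*=0$, to null sets. The reparametrized curve therefore solves (9), and it joins $p$ to $\partial B$. ■

*Remark 4.6:* Solutions of (9) need not be unique, and the theorem covers all maximal ones. At a saddle, the law obliges the observer to take an outgoing trajectory. The theorem proves that one exists, but does not give a numerical procedure for selecting it.

## V. POLYGONS THAT FORCE LONG TRAJECTORIES

We now show that, in simple polygons, no monotone strategy improves the worst-case bound by more than a logarithmic factor.

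*Theorem 5.1:* There is a constant $c_*>0$ such that, for all large $n$, some simple polygon $Q$ with at most $n$ vertices contains a nonempty open set $U$ with the following property. Suppose a continuous path in $Q$ starts at $p_0\in U$, satisfies $V\ge V(p_0)$ throughout, and ends at a critical point or a local maximizer. Then its length is at least $c_*nP$.

*Proof:* We design a function with a winding ridge and realize it as a visible area, using a rectangle with three small pockets.

*Step 1: a model function.* On the strip $|z|\le2$, let
$$\Phi(\xi,z)=e^\xi\big(1-4(z-\sin\xi)^2\big).$$
Call a function *quasiperiodic* if shifting $\xi$ by $2\pi$ multiplies it by $e^{2\pi}$. Let $\|f\|_*=\sup e^{-\xi}(|f|+\|\nabla f\|)$. For quasiperiodic $f$, the supremum can be taken over one period.

If $\partial_z\Phi=0$, then $z=\sin\xi$ and $\partial_\xi\Phi=e^\xi$. By compactness there is $\delta\in(0,1/4)$ with $\|\nabla\Phi\|>\delta e^\xi$ on the strip.

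Put $F_0=e^\xi(1-4\sin^2\xi)$, $F_1=4e^\xi(\sin\xi-\cos\xi)$ and $F_2=-4e^\xi$. Then $\Phi=F_0+zF_1'+z^2F_2''$. Hence, as $\beta\to0$,
$$F_0(\xi)+\frac{F_1(\xi+\beta z)-F_1(\xi-\beta z)}{2\beta}+\frac{F_2(\xi+\beta z)-2F_2(\xi)+F_2(\xi-\beta z)}{\beta^2}$$
tends to $\Phi$ in $\|\cdot\|_*$. Fix $\beta\in(0,1/10]$ for which the error is below $\delta/2$. The expression has the form $\sum_{j=-1}^1\widetilde H_j(\xi+j\beta z)$, with each $\widetilde H_j$ smooth and quasiperiodic.

Interpolate $\widetilde H_j'$ linearly on the grid $(2\pi/\kappa)\mathbb Z$, and integrate from $-\infty$ to obtain a quasiperiodic $C^1$ function $H_j$. For a large enough integer $\kappa$,
$$\Psi(\xi,z)=\sum_{j=-1}^1H_j(\xi+j\beta z)\quad\text{satisfies}\quad\|\Psi-\Phi\|_*<\delta .$$
The numbers $\delta,\beta,\kappa$ are absolute constants.

*Step 2: the polygon.* Fix an integer $m\ge1$ and start from the rectangle $[-8,8]\times[-2,0]$. Give an observer at $p=(x,-y)$ the coordinates
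$$\xi=-mx/y,\qquad z=1/y-3 .$$
The region $\Omega=\{-1\le\xi\le2\pi m,\ |z|\le2\}$ lies in the interior of the rectangle. For $j\in\{-1,0,1\}$, let $v_j=(j\beta/m,0)$. The ray from $p\in\Omega$ through $v_j$ has direction $(\sigma_j,1)$, where
$$m\sigma_j=\xi+j\beta(z+3),\qquad|\sigma_j|<7 .$$
For $\rho>0$, set
$$(w_{-1},w_0,w_1)=\rho^2(1,-2,1),\qquad \eta_j(t)=\frac{m}{w_j}\,H_j'(mt-3j\beta).$$
Note that $\sum_jw_j\sigma_j=0$.

The $j$th model pocket is bounded by a roof, a mouth, and the two segments joining their left ends and their right ends. The roof is the graph of $1+\epsilon\eta_j$ over $[-9,9]$. The mouth is $[-18,0]\times\{0\}$ for $j=\pm1$, and $[0,18]\times\{0\}$ for $j=0$. Scale the pocket by $|w_j|^{1/2}$, translate its origin to $v_j$, and attach it to the rectangle.

Choose $\rho$ small, and then $\epsilon>0$ small. The pockets are then disjoint, and $Q$ is a simple polygon with $P\le37$. Each $\eta_j$ has at most $3\kappa m+1$ breakpoints in $[-9,9]$, so $Q$ has at most $9\kappa m+19$ vertices. Moreover, every segment from $\Omega$ to a pocket has direction $(\sigma,1)$ with $|\sigma|<8$, while every side of a pocket has slope less than $1/8$ in absolute value.

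*Step 3: the visible area.* An observer $p\in\Omega$ sees the whole rectangle. For $j=\pm1$, it sees exactly the part of the $j$th pocket to the left of the ray from $p$ through $v_j$. Indeed, from a point of that part, the segment toward $p$ stays left of the ray and, being steep, under the upper boundary of the pocket. It therefore leaves through the mouth. From a point to the right of the ray, the segment misses the mouth. For $j=0$, left and right are exchanged.

In the model pocket, the ray meets the roof at the height $y_j$ that solves $y_j=1+\epsilon\eta_j(\sigma_jy_j)$. The visible area in the scaled pocket has derivative $w_jy_j^2/2$ with respect to $\sigma_j$. Thus $V$ is $C^1$ on $\Omega$, and in the coordinates $(\xi,z)$,
$$\nabla V=\sum_jw_j\Big(\tfrac12+\epsilon\,\eta_j(\sigma_j)+O(\epsilon^2)\Big)\nabla\sigma_j=\epsilon\nabla\Psi+O(\epsilon^2),$$
uniformly on $\Omega$ for fixed $m$ and $\rho$. For small $\epsilon$ and a suitable constant $c$, the function $f=V/\epsilon+c$ therefore satisfies
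$$|f-\Phi|+\|\nabla f-\nabla\Phi\|<\delta e^\xi\quad\text{on }\Omega.\tag{11}$$

*Step 4: the length.* By (11), $\nabla V\ne0$ on $\Omega$. So the interior of $\Omega$ contains no critical point and no local maximizer. Let $U$ be the set of its points with $f>3/4$ and $\xi<1$. It is open and contains the point $\xi=z=0$.

Wherever $f>3/4$, inequality (11) gives
$$\tfrac34<e^\xi\big(\tfrac54-4(z-\sin\xi)^2\big).$$
Hence $\xi>-1$ and $|z-\sin\xi|<2/3$ there. A path as in the statement must reach $\partial\Omega$, and it can first do so only on the side $\xi=2\pi m$.

Before that, it meets $\xi=\pi/2+i\pi$ for $i=0,\dots,2m-1$ in turn. At these points, alternately $z>1/3$ and $z<-1/3$; that is, alternately $y<3/10$ and $y>3/8$. Its length is thus at least $3(2m-1)/40$. Taking $m=\lfloor(n-19)/(9\kappa)\rfloor$ and recalling that $P\le37$ completes the proof. ■

## VI. CONCLUSIONS

In simple polygons with at most $n$ vertices, the worst-case ratio of trajectory length to perimeter for the flow of [1] lies between $c_*n$ and $200\,n\log_2n$ for large $n$. The same bounds hold for the time that the unit-speed law needs to reach a local maximizer. The upper bound extends to polygons with holes, with $P$ replaced by $P+2hD$. We do not know whether the logarithm or the term $hD$ is necessary. The polygons of Section V have exponentially small features, so shorter trips may be possible when coordinates have few bits. Bounds for teams of observers and for discrete-time implementations are not addressed here.
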